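# The Complexity of Learning from Coarse Labels without Information Preservation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarse label is a set of labels that contains the correct one. Fotakis, Kalavasis, Kontonis and Tzamos showed that every Statistical Query (SQ) learner can be run on coarse labels, provided that the coarsening is information preserving and independent of the instance. Iakovidis asked what happens when either condition is dropped. We answer this question for every fixed number $K$ of labels.

The simulation theorem fails for every channel that is not information preserving. It does have a replacement that assumes nothing about the sets: learning from arbitrary coarse labels reduces to noise-free SQ learning of one explicit Boolean function of $O(K^{1.71})$ copies of the target. The reduction rests on a hat guessing strategy, and we also prove a converse.

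For linear classifiers, it follows that the coarse label models left open by Iakovidis are all equivalent in a mild extension of the SQ model. Each is equivalent to noise-free learning of functions of a constant number of halfspaces.

# CHAPTER 1. INTRODUCTION

## 1.1 Learning with Coarse Labels

Let $\mathcal C$ be a class of functions $c:\mathcal X\to[K]$ with size parameter $n$. Instances come from an unknown and arbitrary distribution $D$. A learner must output a hypothesis $h$, not necessarily in $\mathcal C$, with $\Pr_D[h(x)\ne c(x)]\le\zeta$. Throughout, $K$ and the parameters of the corruption are constants.

A *coarse example* is a pair $(x,S)$ with $x\sim D$ and $c(x)\in S\subseteq[K]$. In [Fot+21], one draws a partition of $[K]$ from a fixed distribution and reveals the block containing $c(x)$. That distribution is *$\alpha$-information preserving* ($\alpha$-IP) if passing from labels to blocks retains an $\alpha$ fraction of the total variation distance between any two label distributions. The thesis [Iak] studies three weaker assumptions and leaves efficient learning open under each.

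**Definition 1.1 (Coarsening assumptions).**

1. *$\varepsilon(x)$-UB:* $\Pr[z\in S\mid x]\le\varepsilon<1$ for every $x$ and every $z\neq c(x)$.
2. *$\varepsilon$-UB:* in addition, the law of $S$ depends on $x$ only through $c(x)$.
3. *$\alpha(x)$-IP:* the partition distribution may depend on $x$, but it is always $\alpha$-IP.

We also consider *arbitrary coarse labels*, where only $c(x)\in S$ is assumed and the goal is $\Pr[h(x)\notin S]\le\zeta$. Under $\varepsilon(x)$-UB, such an $h$ has error at most $\zeta/(1-\varepsilon)$ [CST11], [Iak, Theorem 2.2].

A *channel* is a known stochastic matrix $H$, through which the learner observes $z$ with probability $H_{c(x),z}$. It is information preserving for some $\alpha>0$ exactly when its rows are linearly independent. Square channels describe Random Classification Noise (RCN). We call a square channel *column-dominant* if $H_{jj}>H_{ij}$ for all $i\ne j$. The singular matrix in [Iak, Section 3.1] is an example.

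## 1.2 Statistical Query Model

An ordinary SQ algorithm [Kea98] asks for expectations of $[-1,1]$-valued functions of one example, up to an additive tolerance. We extend this model slightly, so that it is closed under our reductions.

**Definition 1.2 (Learnable).** A learner may use two resources.

1. It may query $[-1,1]$-valued functions of $k$ independent examples, for a constant $k$, as in [BKW00].
2. It may draw unlabeled *reference points* from an unknown distribution $R$ with $D\le L\cdot R$. It is given $L$.

The learner has complexity $T$ if its running time, its inverse tolerance, and the circuit size of its queries and output are at most $T$. A problem is *learnable* if some learner of complexity $\mathrm{poly}(n,L,1/\zeta)$ succeeds with probability $2/3$, for every target, every $D$, every admissible $R$ and every valid oracle.

Every ordinary SQ learner is a learner in this sense. Every learner in this sense gives a polynomial time PAC algorithm, by taking $R=D$ and $L=1$. Thus our reductions turn SQ algorithms into PAC algorithms, as that of [Fot+21] does. They remain valid if we count only queries, inverse tolerance and reference points.

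## 1.3 Earlier Work

Under $\varepsilon(x)$-UB, polynomially many samples suffice for classes of polynomial Natarajan dimension [LD14]. The difficulty is computational. The SQ simulation of [Fot+21] needs an instance-independent, information preserving coarsening.

For linear classifiers in $\mathbb R^d$, fitting weak labels is NP-hard already for $K=3$ [Bey+19], but this only restricts proper learners. An SQ lower bound of $d^{\Omega(K)}$ for coarse labels is proved in [Dia+25b], and it is polynomial for each fixed $K$. Super-polynomial SQ lower bounds for RCN are proved in [Dia+25a], using matrices in which one row is a mixture of the others. No $\varepsilon$-UB channel and no column-dominant matrix has this form.

Our results connect these questions to learning Boolean functions of $k=O(1)$ halfspaces from clean labels. Recent algorithms for that problem take time $2^{\sqrt d(\log d)^{O(k)}}$ [APS26], and $2^{O(\sqrt d)}$ for the intersection of two halfspaces [Lu26]. The SQ lower bound of [Tie24] is $d^{\Omega(k)}$. Whether polynomial time is possible is a long-standing open problem.

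## 1.4 Results

Let $\mathcal C^m$ be the class of maps $(x_1,\dots,x_m)\mapsto(c(x_1),\dots,c(x_m))$ with $c\in\mathcal C$. For $g:[K]^m\to\{\pm1\}$, let $g\circ\mathcal C^m$ be the corresponding binary class.

**Theorem 1.3 (Simulation without assumptions).** For every $K\ge2$ there are $r\le 2K^{1.71}$ and an explicit $g:[K]^r\to\{\pm1\}$ with the following property. For every class $\mathcal C$, if $g\circ\mathcal C^r$ is learnable from clean labels, then $\mathcal C$ is learnable from arbitrary coarse labels and under every column-dominant RCN matrix. For $K=3$ we have $r=2$.

**Theorem 1.4 (Converse).** For every $f:[K]\to\{\pm1\}$ and $m\ge2$ there is a distribution over partitions of $[K]^m$ that satisfies $\varepsilon$-UB with $\varepsilon=(2-2^{1-m})/m$ and has the following property. For every class $\mathcal C$, if $\mathcal C^m$ is learnable under this coarsening, then $f\circ\mathcal C$ is learnable from clean labels. For $m=2$ there is also a symmetric column-dominant RCN matrix with this property.

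**Theorem 1.5 (Linear classifiers).** Fix $\varepsilon\in(0,1)$ and $\alpha\in(0,1/2)$. The following are equivalent.

1. For every $K$, linear classifiers with $K$ classes are learnable from arbitrary coarse labels.
2. For every $K$, they are learnable under $\varepsilon(x)$-UB.
3. For every $K$, they are learnable under $\alpha(x)$-IP.
4. For every $K$, they are learnable under each known partition distribution that satisfies $\varepsilon$-UB.
5. For every $K$, they are learnable under each column-dominant RCN matrix.
6. For every $k$, each fixed Boolean function of $k$ unknown halfspaces is learnable from clean labels.

Up to a change in the constant $K$, adversarial instance-dependent sets are therefore no harder than a known random partition with $\varepsilon=0.01$. Binary label noise behaves differently: halfspaces are SQ learnable under RCN [Blu+98], but not under its instance-dependent version [NT22].

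The last theorem shows that a learner for $\mathcal C$ alone cannot replace the hypothesis of Theorem 1.3. Its upper bounds count queries, not time.

**Theorem 1.6 (Necessity).** Call a class *easy* if, under every distribution, it can be learned from clean labels with $\mathrm{poly}(n/\zeta)$ ordinary queries of tolerance $1/\mathrm{poly}(n/\zeta)$. Call a problem *hard* if reaching some constant error under the uniform distribution requires $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. There are classes of $2^n$ functions on $2^n$ points as follows.

(a) For every channel $H$ with distinct but linearly dependent rows, there is an easy class that is hard to learn through $H$.

(b) For $K=3$ there is an easy class $\mathcal C$ such that $f\circ\mathcal C$ is easy for every $f:[3]\to\{\pm1\}$, but $\mathcal C$ is hard to learn under $\varepsilon(x)$-UB with $\varepsilon=2/3$.

A channel with two equal rows confuses two constant functions, and a channel with independent rows can be inverted [Iak, Section 3.1]. So by (a), a channel preserves SQ learnability of all classes if and only if it is information preserving. By (b), the two copies in Theorem 1.3 are optimal for $K=3$.

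## 1.5 Overview

- In Chapter 2 we reduce learning to the task of telling certain distributions apart.
- In Chapter 3 we build the hat guessing strategy and prove Theorem 1.3.
- In Chapter 4 we prove Theorems 1.4 and 1.5.
- In Chapter 5 we prove Theorem 1.6.
- In Chapter 6 we state what remains open.

# CHAPTER 2. MAIN PROBLEMS

## 2.1 Problem Hierarchy

The two instance-dependent assumptions coincide up to constants.

**Proposition 2.1.** The assumption $\alpha(x)$-IP implies $\varepsilon(x)$-UB with $\varepsilon=1-\alpha$. Conversely, $\varepsilon(x)$-UB implies $\alpha(x)$-IP with $\alpha=(1-\varepsilon)/2$.

*Proof.* Fix $x$. Apply information preservation to the point masses on $c(x)$ and $z\ne c(x)$. The laws of their blocks are at distance at most $\Pr[z\notin S\mid x]$, so this probability is at least $\alpha$.

For the converse, use the partition consisting of $S$ and the singletons outside $S$. Under a label distribution $p$, the block $\{z\}$ with $z\neq c(x)$ has probability $p_z\Pr[z\notin S\mid x]$. Hence the block distributions of $p$ and $p'$ are at distance at least
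$$\frac{1-\varepsilon}{2}\sum_{z\ne c(x)}|p_z-p'_z|\ \ge\ \frac{1-\varepsilon}2\,\mathrm{TV}(p,p').\qquad\square$$

We treat coarse and noisy labels together.

**Definition 2.2 (Exclusion feedback).** Examples $(x,z)$ give *exclusion feedback* for $c$ if there are known functions $e_1,\dots,e_K$ with values in $[-1,1]$ such that $a_j(x)=\mathbb E[e_j(z)\mid x]$ is nonnegative and vanishes when $c(x)=j$. The *cost* of $h$ is $\mathbb E[a_{h(x)}(x)]$.

For coarse labels take $e_j(S)=\mathbb 1(j\notin S)$. The cost is then $\Pr[h(x)\notin S]$. For column-dominant RCN take $e_j(z)=H_{jj}-\mathbb 1(z=j)$. Then $a_j(x)=H_{jj}-H_{c(x),j}$, so the error is at most a constant times the cost.

## 2.2 Reduction to a Separation Problem

**Definition 2.3 (Separator).** Distributions $A_1,\dots,A_K$ on $\mathcal X$ form an *exclusion system* for $c$ if $\Pr_{A_j}[c(x)=j]=0$ for every $j$. A function $\psi:\mathcal X\to[-1,1]$ *$\theta$-separates* them if $\mathbb E_{A_i}\psi-\mathbb E_{A_j}\psi\ge\theta$ for some $i,j$.

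A *separator* for $\mathcal C$ is an algorithm of complexity $\mathrm{poly}(n,L)$ that may query products of constantly many $A_j$ and draw points from a distribution $R$ with $A_j\le LR$ for all $j$. Given an exclusion system for any $c\in\mathcal C$, it must output a $\theta$-separating function with probability at least $\theta$, where $\theta=1/\mathrm{poly}(n,L)$.

**Theorem 2.4.** If $\mathcal C$ has a separator, then $\mathcal C$ is learnable to cost $\zeta$ from any exclusion feedback.

*Proof.* We boost with a sum-to-zero loss of the kind introduced in [LLW04]. Let $\ell(t)=\ln(1+e^t)$ and $\sigma=\ell'$, so that $0\le\ell''\le1/4$. We maintain scores $F_j:\mathcal X\to\mathbb R$ with $\sum_jF_j=0$. Define
$$\Phi=\sum_j\mathbb E[a_j\,\ell(F_j)],\qquad G_j(\psi)=\mathbb E[e_j(z)\,\sigma(F_j(x))\,\psi(x)],\qquad m_j=G_j(1).$$
Let $\beta=\zeta/(8K)$, let $\theta\le 1$ be the guarantee of the separator with parameter $L/\beta$, and let $\xi=\beta\theta/10$. A hat denotes an estimate with tolerance $\xi$. We call $(\psi,i,j)$ *useful* if $\hat G_i(\psi)-\hat G_j(\psi)\ge3\xi$.

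> **Algorithm 1.** *Result:* a hypothesis of cost at most $\zeta$.
>
> Start with $F=0$ and repeat the following steps.
> 1. If $\hat m_j\le3\beta$ for all $j$, return $h=\arg\max_jF_j$.
> 2. If some $(1,i,j)$ is useful, take it. Otherwise run the separator on $A_j=a_j\sigma(F_j)D/m_j$ until its output gives a useful $(\psi,i,j)$.
> 3. Replace $F_i$ by $F_i-\xi\psi$ and $F_j$ by $F_j+\xi\psi$.

The largest score is nonnegative and $\sigma(0)=1/2$. So the returned hypothesis has cost at most $2\sum_jm_j\le8K\beta=\zeta$.

A useful triple has $G_i(\psi)-G_j(\psi)\ge\xi$. By Taylor's theorem, step 3 decreases $\Phi$ by at least $\xi^2-\xi^2/4$. Since $\Phi\ge0$ and initially $\Phi\le K$, there are at most $2K/\xi^2$ updates.

When the separator is called, the two failed tests give $m_j\ge3\beta-4\xi\ge\beta$ and $|m_i-m_j|\le5\xi$ for all $i,j$. The $A_j$ form an exclusion system, and $A_j\le(L/\beta)R$. A query $\phi$ to $A_{j_1}\times\dots\times A_{j_k}$ has value
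$$\frac{\mathbb E\big[\phi(x_1,\dots,x_k)\prod_te_{j_t}(z_t)\sigma(F_{j_t}(x_t))\big]}{\prod_tm_{j_t}}.$$
The denominator is at least $\beta^k$, so we can answer it using inverse polynomial tolerance.

Finally, if $\psi$ is $\theta$-separating, then for some $i,j$,
$$G_i(\psi)-G_j(\psi)=m_i(\mathbb E_{A_i}\psi-\mathbb E_{A_j}\psi)+(m_i-m_j)\mathbb E_{A_j}\psi\ge\beta\theta-5\xi=5\xi .$$
This triple is useful. Thus, with probability at least $2/3$, every round needs only $O(\theta^{-1}\log(K/\xi))$ calls. $\square$

## 2.3 Separators from Learners

We will run a learner on a distribution $P$ that we cannot access, and answer its queries from a distribution $Q$ that we can. This is the usual device behind SQ lower bounds [Blu+94], [Fel17]. We then fix all but one argument of a query, as in [BKW00].

Fix an exclusion system and a finite set $Z$ of constant size. Consider signed measures on tuples consisting of $M$ points of $\mathcal X$ and some labels from $Z$. We call such a measure *simple* if it is the product of:

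- a point mass on the labels;
- a difference $A_i-A_j$ in one point coordinate;
- a nonnegative measure $\mu\le L^{M-1}R^{M-1}$, of mass at most $1$, in the other point coordinates.

**Lemma 2.5.** Let $\mathcal A$ be a learner of polynomial complexity for a problem with examples in $\mathcal X^r\times Z$, where $r$ is constant. Suppose that to each exclusion system for each $c\in\mathcal C$ we can associate an instance $P$ of this problem and a distribution $Q$ such that:

1. queries to $Q$ can be answered efficiently by queries to products of the $A_j$;
2. the marginals of $P$ and $Q$ on $\mathcal X^r$ are at most $L^rR^r$;
3. $P-Q$ is a linear combination of $O(1)$ simple measures with coefficients $O(1)$;
4. any hypothesis with error at most $1/4$ on $P$ can be efficiently converted into a $[-1,1]$-valued function whose integral against some simple measure has absolute value $\Omega(1)$.

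Then $\mathcal C$ has a separator.

*Proof.* Let $T$ be the complexity of $\mathcal A$ with accuracy $1/4$ and parameter $L^r$, and let $k$ be the arity of its queries. Run $\mathcal A$ for $T$ steps with reference points from $R^r$. Answer each query by its expectation under $Q^k$, to tolerance $1/(2T)$. List all its queries, and append the converted hypothesis if there is one.

Choose a function from this list at random, and choose one of its point arguments at random. Fix the other points at fresh reference points and the labels at uniformly random values. Output the resulting function of one point.

To analyze this, consider the valid oracle for $P$ that gives our answer whenever that answer is valid, and the exact value otherwise. If every query in our run has $|\mathbb E_{P^k}\phi-\mathbb E_{Q^k}\phi|\le1/(2T)$, the two runs coincide. So with probability at least $2/3$, either some query has a larger gap or the hypothesis has error at most $1/4$ on $P$.

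We have
$$P^k-Q^k=\sum_{t=1}^kP^{t-1}\times(P-Q)\times Q^{k-t}.$$
After splitting according to the labels, conditions 2 and 3 express this as a combination of $O(1)$ simple measures with coefficients $O(1)$. In either case, then, the list contains a function $\phi$ whose integral against some simple measure is at least $\gamma=\Omega(1/T)$ in absolute value.

With probability $\Omega(1/T)$ we choose this $\phi$, together with the labels and the distinguished coordinate of that measure. Write $\phi_u$ for the function obtained by fixing the other points at $u$. Then
$$\int|\mathbb E_{A_i}\phi_u-\mathbb E_{A_j}\phi_u|\,d\mu(u)\ge\gamma .$$
The integrand is at most $2$, so it is at least $\gamma/2$ on a set of $\mu$-measure at least $\gamma/4$. The reference points fall in this set with probability at least $\gamma/(4L^{kr})$. $\square$

# CHAPTER 3. REDUCING COARSE LABELS TO CLEAN LABELS

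An exclusion system lets us forbid one label of a point. We want to use it to force a Boolean function of several labels to take a prescribed value. Independent repetition only achieves this with a small failure probability. For a constant number of copies that probability is a constant, which is far above the tolerance of a learner. We need a construction that never fails.

## 3.1 A Hat Guessing Lemma

A *strategy* on $Y^r$ repeatedly names a new coordinate and a forbidden label for it, as a function of the labels seen so far. An adversary then gives that coordinate any other label. A function $G:Y^r\to Y'$ is *avoidable* if for each $v\in Y'$ some strategy guarantees $G\ne v$. When $|Y'|=2$, either value of $G$ can therefore be forced.

The idea is to visit the coordinates in different orders for different $v$. This is closely related to hat guessing on complete bipartite graphs [But+08]. Given a winning guessing rule, "some player on the right guesses correctly" is an avoidable function: reveal one side first, then forbid the guesses of the other side. The rules of [Alo+20] thus give $r=K^{2+o(1)}$. Our game allows more adaptivity, and the following explicit construction is smaller.

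**Lemma 3.1.** For every $K\ge2$ there is an avoidable $g:[K]^r\to\{\pm1\}$ with $r\le2K^{1.71}$, and with $r=2$ if $K=3$.

*Proof.* Let $N\ge2$ and $m=\lfloor N/2\rfloor$. Let $Y$ consist of the *ordinary* labels $\mathbb Z_N$ and the *special* labels $*_0,\dots,*_{m-1}$. Define $h:Y^2\to\mathbb Z_N$ by
$$h(u,v)=\begin{cases} i&\text{if }u=*_i,\\ m+i&\text{if }u\text{ is ordinary and }v=*_i,\\ u+v&\text{if both are ordinary.}\end{cases}$$
We show how to avoid each value $j\in\{0,\dots,N-1\}$. Where no forbidden label is specified, any choice will do.

- If $j<m$, visit $u$ first and forbid $*_j$. If $u$ is ordinary, forbid $j-u$ for $v$. The first and third cases cannot give $j$, and the second gives a value at least $m$.
- If $j\ge m$, visit $v$ first and forbid $*_{j-m}$ if that label exists. If $v$ is ordinary, forbid $j-v$ for $u$. The second and third cases cannot give $j$, and the first gives a value below $m$.

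Thus $h$ is avoidable, and it reduces $\lfloor3N/2\rfloor$ labels to $N$. It stays avoidable on any subset of $Y$, since a label outside the subset need not be forbidden.

Avoidable functions compose. If $G:[K]^r\to Y$ is avoidable, then so is $h(G(\cdot),G(\cdot))$ on $[K]^{2r}$. To forbid a label for an argument of $h$, run on its block the strategy that avoids this value of $G$.

Put $N_0=2$ and $N_{t+1}=\lfloor3N_t/2\rfloor$. Since $N_{t+1}-1\ge\frac32(N_t-1)$, we have $N_t\ge1+(3/2)^t$. Take the least $t$ with $N_t\ge K$ and compose $t$ levels. The result is a two-valued avoidable function of $r=2^t\le2K^{\log_{3/2}2}\le2K^{1.71}$ labels. For $K=3$ we have $t=1$. $\square$

## 3.2 Overall Algorithm

*Proof of Theorem 1.3.* Take $g$ from Lemma 3.1. By Theorem 2.4 it suffices to construct a separator for $\mathcal C$. We apply Lemma 2.5 to the learner for $g\circ\mathcal C^r$.

Let $A_1,\dots,A_K$ be an exclusion system for $c$. For $b\in\{\pm1\}$, define $P_b$ on $\mathcal X^r$ by following the strategy that forces $g=b$. When it names coordinate $i$ and forbids $j$, draw $x_i\sim A_j$ and report the label $c(x_i)$. This label is almost surely not $j$, so
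$$g(c(x_1),\dots,c(x_r))=b\quad\text{almost surely under }P_b .$$
Let $P$ be the law of $(x,b)$ with $b$ uniform and $x\sim P_b$. It is a noise-free instance of $g\circ\mathcal C^r$. Its definition uses the unknown $c$, but the algorithm never samples from it.

Let $Q$ be the law of $(x,b)$ with $x\sim A_1^r$ and $b$ an independent uniform sign. Condition 1 is immediate.

A tuple $x$ determines the run of the strategy. So the density of $P_b$ with respect to $R^r$ is a product of $r$ factors $(dA_j/dR)(x_i)\le L$. This gives condition 2.

For condition 3, let $P_b^{(t)}$ follow the strategy for $t$ steps and draw the remaining coordinates from $A_1$. Then $P_b^{(0)}=A_1^r$ and $P_b^{(r)}=P_b$. The pair $(i,j)$ named at step $t$ depends only on the earlier points. Hence
$$P_b^{(t)}-P_b^{(t-1)}=\sum_{i,j}(A_j-A_1)\times\mu_{b,t,i,j}.$$
Here $A_j-A_1$ acts in coordinate $i$, and $\mu_{b,t,i,j}$ is the law of the other coordinates restricted to the event that step $t$ names $(i,j)$. As above, $\mu_{b,t,i,j}\le L^{r-1}R^{r-1}$. Summing over $t$ and $b$ proves condition 3.

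Finally, every hypothesis $h$ has error exactly $1/2$ under $Q$. If its error under $P$ is at most $1/4$, then $\mathbb 1(h(x)\ne b)$ has integral at least $1/4$ against $Q-P$. Condition 4 now follows from condition 3. $\square$

# CHAPTER 4. REDUCING CLEAN LABELS TO COARSE LABELS

## 4.1 Masked Channels

Fix $f:[K]\to\{\pm1\}$. We may assume that $f$ is not constant.

**Definition 4.1.** A channel $H$ on the label set $[K]^m$ is *$f$-masked* if there are a probability vector $b$ and real functions $v_{z,i}$ such that
$$H_{y,z}=b_z+\sum_{i=1}^mf(y_i)\,v_{z,i}(y_{-i}),$$
where $y_{-i}$ is $y$ without its $i$-th coordinate.

**Lemma 4.2.** If $\mathcal C^m$ is learnable through an $f$-masked channel, then $f\circ\mathcal C$ is learnable from clean labels.

*Proof.* Clean labels give exclusion feedback, so by Theorem 2.4 it suffices to construct a separator for $f\circ\mathcal C$. An exclusion system for $f\circ c$ is a pair $A_+,A_-$ with $f(c(x))=\pm1$ almost surely under $A_\pm$. Let $D=(A_++A_-)/2$. As signed measures,
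$$f(c(x))\,D=(A_+-A_-)/2.\tag{4.1}$$

Let $P$ be the instance of $\mathcal C^m$ with marginal $D^m$, observed through the channel. Let $Q=D^m\times b$. Conditions 1 and 2 of Lemma 2.5 are immediate.

On a fixed label $z$, the measure $P-Q$ equals
$$\sum_if(c(x_i))\,v_{z,i}\big((c(x_l))_{l\ne i}\big)\,D^m .$$
Split the $i$-th term according to the labels $(c(x_l))_{l\neq i}$. By (4.1), each piece is a constant multiple of a simple measure. This gives condition 3.

Suppose $h=(h_1,\dots,h_m)$ has error at most $1/4$. Then $\mathbb E_{D^m}[f(h_1(x))f(c(x_1))]\ge1/2$. By (4.1), the integral of $f\circ h_1$ against $(A_+-A_-)\times D^{m-1}$ is at least $1$. This gives condition 4. $\square$

## 4.2 The Hard Coarsening and the Hard Confusion Matrix

*Proof of Theorem 1.4.* Draw a uniformly random ordering $\pi$ of $[m]$ and independent uniformly random functions $\rho_t:[K]^{t-1}\to\{\pm1\}$ for $t=1,\dots,m$. Set
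$$\kappa_t(y)=f(y_{\pi(t)})\,\rho_t(y_{\pi(1)},\dots,y_{\pi(t-1)}),$$
and partition $[K]^m$ according to the value of $\kappa(y)\in\{\pm1\}^m$.

Let $y\neq y'$ and fix a coordinate where they differ. Its position $t$ in $\pi$ is uniform. For each $t'>t$, the arguments of $\rho_{t'}$ differ for $y$ and $y'$. So the events $\kappa_{t'}(y)=\kappa_{t'}(y')$ are independent and have probability $1/2$. The two labels therefore share a block with probability at most
$$\frac1m\sum_{t=1}^m2^{-(m-t)}=\frac{2-2^{1-m}}m .$$

The observed block is a function of $z=(\pi,\rho,\kappa(y))$, so it suffices to show that the channel $y\mapsto z$ is $f$-masked. For $s\in\{\pm1\}^m$,
$$\mathbb 1(\kappa(y)=s)=2^{-m}\Big(1+\sum_{t=1}^ms_t\kappa_t(y)\prod_{t'<t}(1+s_{t'}\kappa_{t'}(y))\Big).$$
The $t$-th summand is $f(y_{\pi(t)})$ times a function of the other coordinates. The channel is thus $f$-masked, with $b$ the law of $(\pi,\rho,s)$ for an independent uniform $s$. Lemma 4.2 gives the first claim.

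For RCN, assign to $y=(y_1,y_2)$ the vector
$$u_y=\big(f(y_1)\mathbf e_{y_2},\ f(y_2)\mathbf e_{y_1}\big)\in\mathbb R^{2K},$$
where $\mathbf e_j$ is a standard basis vector. Let $\bar u$ be the average of the $u_y$, and define
$$H_{y,z}=\frac1{K^2}\Big(1+\frac18\langle u_y-\bar u,\ u_z-\bar u\rangle\Big).$$
Since $\|u_y\|=\sqrt2$ and $\|\bar u\|\le\sqrt2$, this matrix is symmetric and stochastic. Replacing $u_y$ by $0$ gives a probability vector $b$, and $H_{y,z}-b_z$ is linear in $u_y$. So $H$ is $f$-masked.

For $y\ne z$ we have $\langle u_y,u_z\rangle\le1$. Each coordinate of $\bar u$ has absolute value at most $(1-2/K)/K\le1/8$, because $f$ is not constant. Also $\|u_z-u_y\|_1\le4$. Hence
$$8K^2(H_{zz}-H_{yz})=\langle u_z-u_y,\ u_z-\bar u\rangle\ge2-1-\tfrac12>0 .$$
Thus $H$ is column-dominant, and Lemma 4.2 applies again. $\square$

## 4.3 Linear Multiclass Classifiers

A linear classifier is $c(x)=\arg\max_j\langle w_j,x\rangle$, with ties broken toward the smallest index. The size parameter is the dimension plus the bit length of the instances. We use three facts.

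- **(F1)** The product of $m$ copies of a linear classifier is a linear classifier with $K^m$ classes. Its scores are $\sum_i\langle w_{y_i},x_i\rangle$, with the labels ordered lexicographically.
- **(F2)** The value $c(x)$ is a fixed function of the $\binom K2$ halfspaces $\langle w_i-w_j,x\rangle\ge0$, $i<j$.
- **(F3)** The sign vector of $k$ halfspaces is a linear classifier with $2^k$ classes. Its scores are $\sum_is_i\langle w_i,x\rangle$ for $s\in\{\pm1\}^k$, ordered lexicographically with $+1$ first.

*Proof of Theorem 1.5.* By (F2), the class in the hypothesis of Theorem 1.3 is given by a fixed function of $r\binom K2$ halfspaces. So 6 implies 1 and 5. Next, 1 implies 2 and 3, by the error bound in Section 1.1 and Proposition 2.1. Clearly 2 implies 4. By Proposition 2.1, statement 3 implies statement 4 with $1-2\alpha$ in place of $\varepsilon$.

It remains to derive 6 from 5, and from 4 with any positive $\varepsilon$. By (F3), the class in 6 is contained in $f\circ\mathcal C$, where $\mathcal C$ is the class of linear classifiers with $2^k$ classes. By (F1), every $\mathcal C^m$ consists of linear classifiers. Apply Theorem 1.4, with $m=2$ for RCN and $m=\lceil2/\varepsilon\rceil$ for partitions. $\square$

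**Corollary 4.3.** There is one explicit partition distribution on nine labels, satisfying $\varepsilon$-UB with $\varepsilon=3/4$, such that learnability of linear classifiers under it implies learnability of intersections of two halfspaces.

*Proof.* The classifier with scores $0,-\langle w_1,x\rangle,-\langle w_2,x\rangle$ outputs class $1$ exactly on the intersection. Apply Theorem 1.4 with $m=2$ and $f=(+1,-1,-1)$. $\square$

# CHAPTER 5. NECESSITY OF INFORMATION PRESERVATION

We construct random concepts whose clean labels leak a hidden vector under every sufficiently spread distribution. The corruption will erase the leak.

## 5.1 The Construction

Let $I_1=(-\infty,-0.9)$, $I_2=[-0.9,0.9]$ and $I_3=(0.9,\infty)$. Consider
$$q_1(t)=(t+0.9)(t-1)^2,\qquad q_2(t)=(t^2-0.81)(t^2-6)^2,\qquad q_3(t)=q_1(-t).$$
Each $q_j$ is nonnegative outside $I_j$. Their means under the standard Gaussian are $-0.2$, $-6.87$ and $-0.2$. We rescale them by positive constants so that each mean is $-2$. Let $N=2^n$.

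**Lemma 5.1.** There are $s,d=\mathrm{poly}(n)$ and a set $W$ of $N$ unit vectors in $\mathbb R^d$ with the following property. Let $\mathcal X$ consist of $N$ independent standard Gaussian vectors. With probability $1-o(1)$, all of them have norm at most $2\sqrt d$, and for every $U\subseteq W$ of size $s$, all but at most $2s$ points $x\in\mathcal X$ satisfy
$$\frac1s\sum_{w\in U}q_j(\langle w,x\rangle)\le-1\qquad\text{for }j=1,2,3.\tag{5.1}$$

*Proof.* For a suitable $d=\Theta(s^2n)$, a random choice of $W$ has $|\langle w,w'\rangle|\le1/s$ for all distinct $w,w'$. Fix such a $W$. The norm bound fails with probability at most $Ne^{-d/2}=o(1)$.

Fix $U$ and $j$, and let $Y$ be the left side of (5.1) plus $2$. It is a polynomial in $x$ of degree at most $6$ and mean zero. By the Hermite expansion, the covariance of the terms for $w$ and $w'$ is at most $\mathrm{Var}(q_j)|\langle w,w'\rangle|$. So $\mathbb EY^2\le C/s$ for an absolute constant $C$.

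Gaussian hypercontractivity [ODo14] gives $\|Y\|_p\le(p-1)^3\|Y\|_2$ for such a polynomial and $p\ge2$. With $p=2n$ and $s=\lceil4C(2n)^6\rceil$, Markov's inequality yields $\Pr[Y\ge1]\le N^{-2}$. Hence $2s$ or more points violate (5.1) with probability at most $N^{2s}(3N^{-2})^{2s}=(3/N)^{2s}$. A union bound over at most $N^s$ sets $U$ completes the proof. $\square$

## 5.2 Learning from Clean Labels

**Lemma 5.2.** Let $W,\mathcal X$ satisfy the conclusion of Lemma 5.1, and let $\{c_w:w\in W\}$ be a class on $\mathcal X$. Suppose that each label $y$, except possibly one label $y_0$, has an index $j(y)$ such that $c_w(x)=y$ implies $\langle w,x\rangle\notin I_{j(y)}$. Then the class is easy.

*Proof.* Let $B=\mathrm{poly}(n)\ge1$ bound all $|q_j(\langle w,x\rangle)|$, and let $\theta=\zeta/(16sB)$.

We first find the heavy points. Name the points by $n$-bit strings and extend prefixes one bit at a time. Keep a prefix if its mass, estimated within $\theta/4$, is at least $3\theta/4$. At most $2/\theta$ prefixes survive at each length. The final set $V$ contains every point of mass at least $\theta$. For each point of $V$, another $K$ queries of tolerance $\theta/8$ reveal its label.

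Let $E$ be the event that $x\notin V$ and $y\ne y_0$. Estimate $\Pr[E]$ within $\zeta/4$. If the estimate is at most $3\zeta/4$, predict the known labels on $V$ and $y_0$ elsewhere. This has error at most $\zeta$.

Otherwise $\Pr[E]\ge\zeta/2$, and we define
$$\mathrm{score}(w)=\mathbb E\big[\mathbb 1(E)\,q_{j(y)}(\langle w,x\rangle)\big].$$
This is a polynomial in $w$ of degree at most $6$. Its $d^{O(1)}$ coefficients are expectations of polynomially bounded functions. So $\mathrm{poly}(n)$ queries of tolerance $\zeta/\mathrm{poly}(n)$ determine all scores within $\zeta/16$.

The target has nonnegative score. For any $U\subseteq W$ of size $s$, the points outside $V$ that violate (5.1) have mass at most $2s\theta$. The average score over $U$ is therefore at most
$$-\Pr[E]+2s\theta(B+1)\le-\zeta/4 .$$
It follows that fewer than $s$ vectors have estimated score at least $-\zeta/8$, and the target is among them. Estimate the error of each within $\zeta/2$ and return the best. $\square$

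## 5.3 The Lower Bound

*Proof of Theorem 1.6.* Take $W$ and a random $\mathcal X$ as in Lemma 5.1. Given $\mathcal X$, draw all the values $c_w(x)$ independently, as follows.

*Case (a).* The coefficients of a linear dependence among the rows of $H$ sum to zero. Their positive and negative parts give distributions $p,p'$ with disjoint supports and $pH=p'H=:b$. The rows are distinct, so we may assume that $p$ is not a point mass. Draw $c_w(x)$ from $p$ if $\langle w,x\rangle\in I_1$, and from $p'$ otherwise. Labels in the support of $p$ never occur on $I_2$, and the other labels never occur on $I_1$. By Lemma 5.2 the class is easy.

*Case (b).* If $\langle w,x\rangle\in I_j$, draw $c_w(x)$ uniformly from $[3]\setminus\{j\}$. Label $j$ never occurs on $I_j$, so the class is easy. A nonconstant $f:[3]\to\{\pm1\}$ has a value with a single preimage. Taking its other value as $y_0$ shows that $f\circ\mathcal C$ is easy too.

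In this case the coarse label omits exactly one label. It omits $j$ with probability $1/3$, and the other incorrect label with probability $2/3$. This satisfies $\varepsilon(x)$-UB with $\varepsilon=2/3$. Averaged over the choice of $c_w(x)$, the omitted label is uniform. Let $b$ be this uniform distribution.

*Both cases.* Let $M_w(x)$ be the law of the observation at $x$ when the target is $c_w$. Given $\mathcal X$, these random vectors are independent, have mean $b$, and are supported in the support of $b$.

Let $P_w$ be the law of an example with $x$ uniform on $\mathcal X$. Let $Q$ be the product of the uniform distribution and $b$, and let $\Lambda_w=dP_w/dQ$. For $w\neq w'$,
$$\mathbb E_Q[\Lambda_w\Lambda_{w'}]-1=\frac1N\sum_{x\in\mathcal X}\Big(\sum_{z:b_z>0}\frac{M_w(x)_zM_{w'}(x)_z}{b_z}-1\Big)$$
is an average of independent, bounded variables with mean zero. By Hoeffding's inequality and a union bound, it is at most $N^{-1/3}$ in absolute value for all pairs, with probability $1-o(1)$. Also $\mathbb E_Q\Lambda_w^2=O(1)$.

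Over the joint choice of $\mathcal X$ and the labels, the $N$ events $c_w(x)\ne c_{w'}(x)$ are independent. Each has probability at least a positive constant, namely $\Pr[\mathcal N(0,1)\in I_1](1-\max_yp_y)$ in case (a) and $1/2$ in case (b). So with probability $1-o(1)$, all pairs of concepts are at distance greater than $2\zeta_0$, for a constant $\zeta_0>0$. Fix an outcome that has these properties and those of Lemma 5.1.

Consider a query $\phi$ of constant arity $k$, and let $\tau=N^{-1/7}$. Let $J$ be the set of $w$ with $\mathbb E_{P_w^k}\phi-\mathbb E_{Q^k}\phi>\tau$. As in [Blu+94], the Cauchy–Schwarz inequality gives
$$|J|^2\tau^2\le\mathbb E_{Q^k}\Big[\Big(\sum_{w\in J}(\Lambda_w^{\otimes k}-1)\Big)^2\Big]\le O(|J|)+O(|J|^2N^{-1/3}).$$
Hence $|J|=O(N^{2/7})$. The same bound holds for negative deviations.

Now give the learner uniform reference points and answer its queries from $Q$. If it makes at most $N^{1/7}$ queries of tolerance at least $\tau$, these answers are valid for all but $O(N^{3/7})$ targets. Its output is within $\zeta_0$ of at most one concept. So it succeeds with probability $o(1)$ on a uniformly random target. $\square$

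# CHAPTER 6. FUTURE WORK AND OVERVIEW

Information preservation is exactly the condition under which a fixed channel preserves SQ learnability. Without it, a learner for a Boolean function of constantly many copies of the target suffices, whatever the sets are. For families closed under products, such a learner is also necessary.

We have not determined whether the six statements of Theorem 1.5 are true or false. A proof of any of them would give a polynomial time PAC learner for intersections of two halfspaces. A refutation would give a super-polynomial SQ lower bound for a function of constantly many halfspaces.

Two further questions concern the reductions. We do not know whether they extend to general PAC learners, or how many copies Theorem 1.3 needs for large $K$.
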